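# On the Error of the Recursive Saddle Point Method in Nonconcave Problems with Participation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the recursive saddle point method of Marcet and Marimon can err in nonconcave problems with participation constraints. Period payoffs lie in $[0,1]$, shocks follow a finite Markov chain, the physical state has an arbitrary continuous law of motion on a compact set, and postponing default by one period costs an agent at most $d$. The error is the smallest $\varepsilon$ such that some deterministic plan comes within $\varepsilon$ of the computed value and violates no constraint, at any history, by more than $\varepsilon$. Fix $d$ and an irreducible chain with entropy rate $H>0$. As the discount factor $\beta$ tends to one, the worst-case error with $n$ agents is asymptotic to
$$\frac dH\,\ln\frac{\ln 3n}{1-\beta},$$
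provided $(1-\beta)\ln\ln 3n\to0$. Without shocks it is of order $1/(1-\beta)$. When the method's multipliers exist, the bound is achieved by a plan which the method itself generates, with ties suitably broken.

Keywords: Recursive saddle point, recursive contracts, lotteries, duality gap, entropy.
JEL code: C61, C63, D86.

## 1 Introduction

The method of Marcet and Marimon (2019) (henceforth MM) makes problems with forward-looking constraints recursive by treating accumulated Lagrange multipliers as state variables. Some of its best known applications, such as Kehoe and Perri (2002) and Cooley, Marimon and Quadrini (2004), combine default with capital accumulation and are therefore not concave. Messner and Pavoni (2004) (henceforth MP) showed that without strict concavity the method can generate plans which are infeasible or suboptimal, and they advised against its use in such models. They also remarked that time can act as an implicit convexifying device, and they asked whether the output of the method could be checked after the fact.

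Later work has clarified which problem the method solves. Cole and Kubler (2012) and Marimon and Werner (2021) recover policies when the utility frontier has flat pieces. Pavoni, Sleet and Messner (2018) give a recursive treatment of the dual problem, whose value bounds the true one from above. Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2025) identify the solution of the sup-inf functional equation with the value of a problem in which the planner may use public lotteries. This leaves open how far that problem can be from the one originally posed.

In this paper we answer that question for participation constraints. We normalize period payoffs to $[0,1]$, so that lifetime utilities range from zero to $N=1/(1-\beta)$. Besides compactness and continuity, we assume that shocks follow a finite Markov chain and that an agent loses at most $d$ by postponing default for one period. Choices may be discrete and investment may be irreversible. We obtain three results.

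1. For every chain, some deterministic plan gives the planner at least the MM value and satisfies all constraints, at all histories, up to an explicit tolerance. If the multipliers of the method exist, this plan is among those it generates.
2. For every chain and every $\beta$, this tolerance is optimal in the worst case, up to a factor which depends only on the number $n$ of agents.
3. For fixed $d$ and a fixed irreducible chain with entropy rate $H>0$, the worst-case error is $(1+o(1))(d/H)\ln(N\ln 3n)$ as $\beta\to1$, provided $\ln\ln 3n=o(N)$. Without shocks it is of order $N$.

Thus time alone need not convexify a problem with a physical state. Time together with recurrent uncertainty does so up to a logarithmic number of periods' payoffs, and the number of agents hardly matters. The first result also provides a check: two runs of the method, one with slightly higher outside options, enclose the true value.

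The idea is to let the shocks decide the outcomes of the lotteries. An outcome which is fixed in advance can be foreseen, and this may upset the constraints at all earlier dates. We treat the near and the distant future differently. Foreseeing outcomes in the near future does little harm, because the agent can wait for them at a cost of $d$ per period and each of them respects his outside option. Outcomes in the distant future are spread over many histories and can be chosen so that their effects almost cancel. The boundary between the two lies where the shocks have produced about $\ln N$ units of entropy.

Several earlier results dispense with randomization in other settings. Sorin (1986) and Fudenberg and Maskin (1991) replace it by variation over time in repeated games, and Shen and Kübler (2026) do so in a model of optimal taxation. Following Dvoretzky, Wald and Wolfowitz (1951), Feinberg and Piunovskiy (2019) purify policies in atomless decision processes while preserving finitely many expected payoffs at date zero. Aumann et al. (1983) study approximate purification. Our problem has finitely many shocks, an irreversible state and a constraint at every history.

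Our tools also have predecessors. One is the Shapley–Folkman argument (Starr 1969, Aubin and Ekeland 1976), iterated in the manner of Bárány and Grinberg (1981) and Beck and Fiala (1981). Another is randomized rounding (Raghavan and Thompson 1987). That entropy governs the time needed to simulate a lottery is familiar from Knuth and Yao (1976) and Han and Hoshi (1997).

Section 2 sets out the problem and defines the error. Section 3 derives the bounds, Section 4 discusses their use and their limits, and Section 5 concludes. The arguments for large $n$ are in the appendix.

## 2 The Problem

Shocks $s_t$ follow a Markov chain on a finite set, with transition probabilities $\pi(s'|s)$. We consider only histories $h=(s_0,\dots,s_t)$ of positive probability, and sums over $s'$ run over $\pi(s'|s)>0$. We write $hs'$ for an immediate successor of $h$, and $h\succeq g$ if $h$ equals or follows $g$.

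The physical state $x$ and the action $a$ lie in compact metric spaces. The sets $A(x,s)$ of available actions are nonempty and have a closed graph. There are a planner, indexed by $0$, and $n\ge1$ agents. The law of motion $\varphi$, the payoffs $u=(u^0,\dots,u^n)$ and the outside options $b^1,\dots,b^n$ are continuous functions of $(x,a,s)$, with $0\le u^i\le1$ and $b^i\ge0$. Let $0<\beta<1$ and $N=1/(1-\beta)$. Given $(x_0,s_0)$, consider

$$V=\sup\; v^0(s_0)\tag{1a}$$
$$\text{s.t.}\quad a_t\in A(x_t,s_t),\qquad x_{t+1}=\varphi(x_t,a_t,s_t),\tag{1b}$$
$$v^i(h)\ge b^i(h)\qquad\text{for all }h\text{ and }i=1,\dots,n.\tag{1c}$$

Here $v(h)=E\big[\sum_{j\ge0}\beta^ju(x_{t+j},a_{t+j},s_{t+j})\mid h\big]$, and $u(h)$, $b^i(h)$ denote the values of $u$, $b^i$ at $h$. A *plan* assigns one action to each history subject to (1b), so plans are deterministic. A plan is *feasible* if it satisfies (1c).

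Let $\underline b^i(x,s)=\min_{a\in A(x,s)}b^i(x,a,s)$. Throughout, $d>0$ is a number such that

$$b^i(x,a,s)\le d+u^i(x,a,s)+\beta\sum_{s'}\pi(s'|s)\,\underline b^i(x',s'),\qquad x'=\varphi(x,a,s),\tag{2}$$

for all $i,x,s$ and $a\in A(x,s)$. In words, postponing default by one period costs at most $d$.

If the outside option is the discounted value of an exogenous flow in $[0,1]$, then (2) holds with $d=1$. Suppose instead that it is the value of autarky with capital, again with flows in $[0,1]$, and has Lipschitz constant $\kappa$ in capital. If next period's capital under autarky and under the contract differ by at most $I$, then (2) holds with $d=1+\kappa I$.

The recursive saddle point functional equation, in the sup-inf form used by MP, is

$$W(x,s,\mu)=\sup_{a\in A(x,s)}\ \inf_{\gamma\ge0}\Big\{\mu\cdot u+\gamma\cdot(u-b)+\beta\sum_{s'}\pi(s'|s)W(x',s',\mu+\gamma)\Big\}.\tag{3}$$

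The co-state $\mu$ lies in $\mathbb R^{n+1}_+$. Since the planner has no constraint of his own, we set $\gamma^0=b^0=0$.

The next lemma is a version of the results of Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2025). We prove it, by the argument of Abreu, Pearce and Stacchetti (1990), in the form we need. A *lottery contract* draws a public lottery with finitely many outcomes after each shock, and is feasible if (1c) holds conditional on all draws so far.

**Lemma 1.** *The iterates of (3) starting from $N\sum_i\mu^i$ decrease to a solution $W$. There are compact convex sets $C(x,s)\subset[0,N]^{n+1}$ with $W(x,s,\mu)=\max_{y\in C(x,s)}\mu\cdot y$, where $\max\emptyset=-\infty$. The set $C(x,s)$ contains the payoff of every feasible plan and lottery contract. Every $y\in C(x,s)$ is a finite convex combination $\sum_jp_jv_j$, with $p_j>0$, of vectors*

$$v_j=u(x,a_j,s)+\beta\sum_{s'}\pi(s'|s)y_j(s'),\qquad v_j^i\ge b^i(x,a_j,s)\quad(i\ge1),\tag{4}$$

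*where $a_j\in A(x,s)$ and $y_j(s')\in C(\varphi(x,a_j,s),s')$.*

*Proof.* Let $D$ be a family of compact convex subsets of $[0,N]^{n+1}$ with a closed graph. Let $D(x,s;a)$ be the set of vectors of the form (4) with action $a$ and continuations in $D$, and put $\mathcal BD(x,s)=\operatorname{co}\bigcup_aD(x,s;a)$. By compactness and Carathéodory's theorem, $\mathcal BD$ is again such a family.

Substitute the support functions of $D$ on the right of (3). If a continuation set is empty, the expression in braces is $-\infty$. Otherwise it is the maximum of $\mu\cdot v+\gamma\cdot(v-b)$ over the compact convex set $u+\beta\sum_{s'}\pi(s'|s)D(x',s')$. By the minimax theorem, in either case

$$\inf_{\gamma\ge0}\{\cdots\}=\max\{\mu\cdot v:v\in D(x,s;a)\}.\tag{5}$$

Hence the iterates are the support functions of the decreasing families $C_k=\mathcal B^k([0,N]^{n+1})$, and they converge to the support functions of $C=\bigcap_kC_k$.

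Monotonicity gives $\mathcal BC\subset C$. Conversely, a point of $C(x,s)$ has, for each $k$, a representation with $n+2$ terms and continuations in $C_k$. Along a convergent subsequence these yield a representation with continuations in $C$, because each $C_k$ has a closed graph. So $C=\mathcal BC$, which gives (3) and (4). Finally, induction on $k$ shows that all continuation payoffs of a feasible lottery contract lie in $C_k$. $\square$

We call $W^*=W(x_0,s_0,(1,0,\dots,0))$ the *MM value*. By Lemma 1, $V\le W^*$. We assume $W^*>-\infty$, which holds whenever a feasible plan exists.

Fix one representation (4) for each $(x,s,y)$, and an initial promise $y(s_0)\in C(x_0,s_0)$ with $y^0(s_0)=W^*$. At a history $h$ with promise $y(h)$, an outcome $j$ determines the action $a_j$ and the promises $y(hs')=y_j(s')$. A *selection* is a plan obtained by fixing one outcome at every history.

We say that the method *generates* a plan if there are co-states with $\mu(s_0)=(1,0,\dots,0)$ and $\mu(hs')=\mu(h)+\gamma(h)$ such that the action at $h$ attains the supremum in (3) and $\gamma(h)$ attains the infimum for that action. We say that *multipliers exist* if the infimum is attained for every maximizing action wherever $W$ is finite.[^1]

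**Lemma 2.** *If multipliers exist, the method generates every selection.*

*Proof.* Suppose that $\mu\cdot y=W(x,s,\mu)$ at some history, as is true initially. Every $v_j$ belongs to $C(x,s)$, so $\mu\cdot v_j=W(x,s,\mu)$ for every $j$. By (5), $a_j$ attains the supremum. If $\gamma$ is any minimizer for $a_j$, then
$$W(x,s,\mu)=\mu\cdot u+\gamma\cdot(u-b)+\beta\sum_{s'}\pi(s'|s)W(x',s',\mu+\gamma)\ \ge\ \mu\cdot v_j+\gamma\cdot(v_j-b)\ \ge\ W(x,s,\mu).$$
Equality forces $(\mu+\gamma)\cdot y_j(s')=W(x',s',\mu+\gamma)$ for every $s'$, and the claim follows by induction. $\square$

A selection need not keep its promises, and the examples of MP show that a generated plan can miss a constraint by an amount of order $N$. Define the *error of a plan* as

$$\max\Big\{W^*-v^0(s_0),\ \sup_{h,\,i\ge1}\big(b^i(h)-v^i(h)\big)\Big\}.$$

The *error of the method* in a given problem is the minimum of this quantity over all plans. The minimum exists by compactness, and it is zero exactly when $V=W^*$. Let $e^*$ be its supremum over all problems with given $\pi$, $\beta$, $n$ and $d$, and any initial shock.

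[^1]: MP ask for a saddle point of the one-period problem. If one exists, its multiplier forms a saddle point with every action attaining the supremum in (3). So if saddle points exist throughout, Lemma 2 also holds in their sense. None of the bounds on $e^*$ requires multipliers to exist.

## 3 Characterizing the error of the MM approach

### 3.1 A selection with a small error

Give a history $h$ of date $t$ the weight $w(h)=\beta^t\Pr(h)$. Then $\sum_{h\succeq g}w(h)=Nw(g)$. A *tree* is a finite set $T$ of histories which contains the predecessors of its members. Let $T^\circ$ consist of the members which have a successor in $T$. Let $\partial T$ consist of the histories outside $T$ whose immediate predecessor is in $T$, with $\partial\emptyset=\{s_0\}$. For $0<\delta\le1$ put

$$T(\delta)=\{h:w(h)>\delta\},\qquad G(\delta)=\max_{s_0}\sum_{h\in T(\delta)^\circ}w(h).$$

Thus $G(\delta)$ is essentially the expected discounted time until the weight of the realized history falls to $\delta$. It depends only on $\pi$ and $\beta$, and $G(\delta)<N$.

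**Proposition 1.** *There is a selection with $v^0(s_0)\ge W^*$ such that, for every history $h$, every agent $i$ and every $\delta\in(0,1/2]$,*
$$v^i(h)\ge b^i(h)-dG(\delta)-4nN\delta.$$

For example, take ten equally likely i.i.d. shocks, $\beta=0.99$, $n=2$ and $d=1$. The choice $\delta=10^{-3}$ gives a tolerance below $2.8$, against $N=100$.

The proof uses two lemmas. Suppose that outcomes have been fixed on a tree $T$. This determines the states and promises on $\partial T$. Define *provisional values* by

$$v_T(f)=y(f)\quad(f\in\partial T),\qquad v_T(h)=u(h)+\beta\sum_{s'}\pi(s'|s)v_T(hs')\quad(h\in T),$$

where $s$ is the last shock of $h$. They lie in $[0,N]^{n+1}$. The first lemma deals with the near future.

**Lemma 3.** *However the outcomes on $T$ are fixed, for all $g\in T$ and $i\ge1$,*

$$w(g)\big(v^i_T(g)-b^i(g)\big)\ge-d\sum_{h\in T^\circ,\,h\succeq g}w(h),\tag{6}$$

$$w(g)\big(v^i_T(g)-b^i(g)\big)\ge\sum_{f\in\partial T,\,f\succeq g}w(f)\big(y^i(f)-\underline b^i(f)\big)-d\sum_{h\in T,\,h\succeq g}w(h).\tag{7}$$

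*Proof.* For $h\in T$, condition (2) gives
$$w(h)\big(v_T^i(h)-b^i(h)\big)\ge-d\,w(h)+\sum_{s'}w(hs')\big(v_T^i(hs')-\underline b^i(hs')\big).$$
Iterating, and using $\underline b^i\le b^i$, yields (7). For (6), apply this inequality only at members of $T^\circ$. The terms left over are nonnegative. Indeed, at $h\in T\setminus T^\circ$ the provisional value is the chosen vector $v_j$ in (4), and at $f\in\partial T$ averaging (4) gives $y^i(f)\ge\underline b^i(f)$. $\square$

The second lemma deals with the distant future.

**Lemma 4.** *Let $F$ be a finite set and $\mathcal J$ a family of subsets of $F$, any two of which are nested or disjoint. For each $f\in F$ let $Z_f\subset[0,\Delta]^{n+1}$ be finite, and let $\bar z_f\in\operatorname{co}Z_f$. Then there are $z_f\in Z_f$ with*
$$\sum_{f\in F}(z_f^0-\bar z^0_f)\ge0\qquad\text{and}\qquad\Big|\sum_{f\in J}(z_f^i-\bar z_f^i)\Big|\le n\Delta\quad(J\in\mathcal J,\ i\ge1).$$

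*Proof.* Write each $\bar z_f$ as the mean of a distribution on $Z_f$. Add $F$ to $\mathcal J$ and process the sets in order of increasing size.

When $J$ is processed, consider all ways of changing the distributions indexed by $J$ which enlarge no support and preserve coordinates $1,\dots,n$ of the sum of their means. These form a nonempty polytope, defined by nonnegativity and $|J|+n$ equations. Move to a vertex which maximizes coordinate $0$ of that sum. A vertex has at most $|J|+n$ positive entries, so at most $n$ of the distributions in $J$ remain nondegenerate. After processing $F$, replace each remaining nondegenerate distribution by a point of its support with the largest coordinate $0$.

Coordinate $0$ of the total never falls. Every set processed before $J$ is contained in $J$ or disjoint from it, so the other coordinates of the sum over $J$ are still exact just after $J$ is processed. Thereafter at most $n$ of its terms change, each by at most $\Delta$ in total. $\square$

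*Proof of Proposition 1.* Let $T_\ell=T(2^{-\ell})$, so that $T_0=\emptyset$, and write $v_\ell$ for $v_{T_\ell}$. At stage $\ell=0,1,\dots$ we extend the fixed outcomes from $T_\ell$ to $T_{\ell+1}$.

For $f\in\partial T_\ell$, call the possibly empty set $\{h\in T_{\ell+1}:h\succeq f\}$ the *block* of $f$. Suppose that the outcomes in the block are drawn successively with the probabilities $p_j$ of Lemma 1. Each draw replaces a promise by a random vector with the same mean. Hence $Y_f=v_{\ell+1}(f)$ is a random vector with finite support and mean $y(f)$. Distinct blocks are disjoint, and their outcomes can be chosen separately. For $g\in T_\ell\cup\partial T_\ell$,

$$w(g)\big(v_{\ell+1}(g)-v_\ell(g)\big)=\sum_{f\in\partial T_\ell,\,f\succeq g}w(f)\big(Y_f-y(f)\big).\tag{8}$$

The index sets in (8) are nested or disjoint, and $w(f)\le2^{-\ell}$ on $\partial T_\ell$. Apply Lemma 4 to the supports of the vectors $w(f)Y_f$, with $\Delta=N2^{-\ell}$. We obtain outcomes for which

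$$v^0_{\ell+1}(s_0)\ge v^0_\ell(s_0),\qquad w(g)\,\big|v^i_{\ell+1}(g)-v^i_\ell(g)\big|\le nN2^{-\ell}\quad(g\in T_\ell,\ i\ge1).\tag{9}$$

Every history eventually belongs to $T_\ell$. The stages therefore define a selection, and discounting implies $v_\ell(g)\to v(g)$. Since $v_0^0(s_0)=W^*$, the planner receives at least $W^*$.

Now fix $g$ and $\delta\le1/2$, and choose $\ell$ with

$$\delta w(g)\le2^{-\ell}<2\delta w(g).\tag{10}$$

Then $g\in T_\ell$, and every $h\in T_\ell$ following $g$ has $w(h)/w(g)>\delta$. By (6) and the Markov property, $v^i_\ell(g)\ge b^i(g)-dG(\delta)$. By (9), stage $\ell$ and all later stages together change this value by at most $2nN2^{-\ell}/w(g)<4nN\delta$. $\square$

### 3.2 A matching lower bound

The function $G$ describes the worst case for every shock process. Put
$$R=\sup_{0<\delta<1}\min\{dG(\delta),\,N\delta/2\}.$$

**Proposition 2.** *For every chain and all $\beta$, $n$ and $d$,*
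$$R\le e^*\le(8n+1)R.$$

*Proof.* No selection has an error above $N$, which settles the upper bound if $R\ge N/4$. Otherwise every $\delta\in(2R/N,1/2]$ satisfies $dG(\delta)\le R$. Apply Proposition 1 and let $\delta$ decrease to $2R/N$.

For the lower bound one agent suffices, since the others can be given zero payoffs and outside options. Fix $\delta$ with $G(\delta)>0$, start from a shock which attains $G(\delta)$, and let $T=T(\delta)$. Put $B=\min\{dG(\delta),N\delta/2\}$ and $d'=B/G(\delta)\le d$.

At any history in $T$ other than $s_0$, the planner may grant the agent tenure. The agent receives $u^1=1$ from the date of the grant onwards and $u^1=0$ before. The planner receives $1-u^1$. The outside option is
$$b(h)=\frac{d'}{w(h)}\sum_{h'\in T^\circ,\,h'\succeq h}w(h').$$
The physical state records the history while it remains in $T$, and whether tenure has been granted. It takes finitely many values. Condition (2) holds because $b(h)-\beta\sum_{s'}\pi(s'|s)b(hs')$ equals $d'$ on $T^\circ$ and zero elsewhere. Moreover $b(s_0)=B$, and $b(h)\le B/\delta<N$ for all $h$.

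For each $h\in T^\circ$ pick an immediate successor $c\in T$. If $c$ is reached without tenure, grant it there with probability
$$\frac{d'w(h)}{w(c)\,(N-b(c))}.$$
This is at most one, since $d'w(h)+w(c)b(c)\le B<Nw(c)$. By backward induction, an agent who has no tenure after the draw at $h$ expects exactly $b(h)$. An agent with tenure expects $N$. The lottery contract is thus feasible, and $W^*\ge N-B$.

A plan which never grants tenure violates the initial constraint by $B$. A plan which grants it at some history gives the agent more than $N\delta\ge2B$ at date zero, and so leaves the planner more than $B$ short of $W^*$. Every plan therefore has an error of at least $B$. $\square$

Without shocks, $w(h)=\beta^t$ and $G(\delta)\ge N(1-\delta/\beta)$. Taking $\delta=\beta/2$ gives

$$N\min\{d/2,\beta/4\}\le e^*\le N.\tag{11}$$

In a deterministic environment the method can thus err by a fixed fraction of lifetime utility, however patient the agents are.

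### 3.3 The role of entropy

Suppose now that the chain is irreducible, with stationary distribution $\nu$. Its entropy rate is
$$H=\sum_s\nu(s)H(s),\qquad H(s)=-\sum_{s'}\pi(s'|s)\ln\pi(s'|s).$$
It is positive unless the chain is a deterministic cycle. Put $\Lambda=\ln(N\ln3n)$. The following is our main result.

**Proposition 3.** *Fix $d$ and an irreducible chain with $H>0$. All implied constants depend only on these.*

*(a) For all $\beta$ and $n$, some selection gives the planner at least $W^*$ and violates no constraint by more than $(d/H)\ln(nN)+O(1)$.*

*(b) As $\beta\to1$, uniformly in $n$, some selection has an error of at most $(d/H)\Lambda+O(\ln\Lambda)$.*

*(c) If $\beta\to1$ and $n$ varies in any way such that $\Lambda=o(N)$, then*
$$e^*=(1+o(1))\,\frac dH\,\ln\frac{\ln3n}{1-\beta}.$$

*Proof.* Let $\Gamma(\delta)=\max_{s_0}\sum_{h\in T(\delta)}w(h)$, which is at least $G(\delta)$. We first show that, uniformly in $\beta$ and $\delta\le1$,

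$$\Gamma(\delta)\le\frac{\ln(1/\delta)}H+O(1).\tag{12}$$

Let $I_t=-\ln\Pr(s_0,\dots,s_t)$. By irreducibility, the equation $\psi(s)=H(s)-H+\sum_{s'}\pi(s'|s)\psi(s')$ has a solution. Then $I_t-tH+\psi(s_t)$ is a martingale.

Let $\tau$ be the first date with $I_\tau\ge\ln(1/\delta)$. The increments of $I_t$ are bounded, so $I_{\min\{\tau,t\}}\le\ln(1/\delta)+O(1)$. Optional stopping and monotone convergence give $H\,E\tau\le\ln(1/\delta)+O(1)$. This proves (12), because
$$\sum_{h\in T(\delta)}w(h)\le\sum_{h:\,\Pr(h)>\delta}\Pr(h)=E\tau.$$

Part (a) follows from (12) and Proposition 1 with $\delta=1/(2nN)$. Part (b), which contains the upper bound in (c), is proved in Section 7.1.

For the lower bound in (c), fix $\zeta\in(0,1)$ and let $k=\lfloor(1-\zeta)(\ln N)/H\rfloor$ and $\delta=2dk/N$. Then $\beta^k\to1$ and $\ln(1/\delta)=(1-o(1))\ln N$. By the ergodic theorem $I_k/k\to H$, so the history of date $k$ lies in $T(\delta)$ with probability tending to one. When it does, its $k$ predecessors lie in $T(\delta)^\circ$. Hence $G(\delta)\ge(1-o(1))k$, and Proposition 2 gives $e^*\ge(1-o(1))dk$.

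Since $\zeta$ is arbitrary, $e^*\ge(1-o(1))(d/H)\ln N$. This is the required bound when $\ln n\le(\ln N)^2$, for then $\Lambda=(1+o(1))\ln N$. The remaining case is treated in Section 7.2. $\square$

For fixed $n$ the appendix is not needed, since (a) already supplies the upper bound in (c).

## 4 Discussion

### 4.1 Can the output of the method be checked?

A small violation of the constraints may be costly to remove, so a bound on the error is not by itself a bound on $W^*-V$. The method can, however, measure this cost. Let $W^*(\theta)$ and $V(\theta)$ denote the two values when every outside option is raised by $\theta$.

**Proposition 4.** *Let $\delta\in(0,1/2]$ and*
$$\eta=\frac{dG(\delta)+4nN\delta}{1-G(\delta)/N}.$$

*(a) We have $W^*(\eta)\le V\le W^*(0)$. If $W^*(\eta)>-\infty$, some selection for the tightened problem is exactly feasible in (1) and is worth at least $W^*(\eta)$.*

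*(b) Let $\bar\eta$ be defined like $\eta$, with $d+1$ in place of $d$. If $0<\sigma\le1$ and $W^*(\sigma N+\bar\eta)>-\infty$, then*
$$\frac1{\sigma N}\int_0^{\sigma N}\big(W^*(\theta)-V(\theta)\big)\,\mathrm d\theta\le\frac{\bar\eta}\sigma.$$

*Proof.* Raising the outside options by $\theta$ preserves (2) with $d+\theta/N$ in place of $d$. For $\theta=\eta$ the tolerance in Proposition 1 is $(d+\eta/N)G(\delta)+4nN\delta=\eta$. This proves (a).

For $\theta\le N$, part (a) gives $V(\theta)\ge W^*(\theta+\bar\eta)$. The integral in (b) is therefore at most $\int_0^{\bar\eta}W^*-\int_{\sigma N}^{\sigma N+\bar\eta}W^*\le N\bar\eta$. $\square$

Under the assumptions of Proposition 3, with $n$ fixed and $\delta=1/(2nN)$, both $\eta$ and $\bar\eta$ are $O(\ln N)$. Part (a) encloses the true value between two numbers which the method delivers, and no constraint has to be inspected. Part (b) says that, on average over the level of the outside options and for fixed $\sigma$, lotteries are worth $O(\ln N)$ periods' payoffs.

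MP also left open whether the conditions of the method are necessary in nonconcave problems. Proposition 4 gives an approximate answer. Take a feasible plan, and suppose that along it the infimum in (3) for the plan's action is attained by $\gamma(h)$, with co-states updated as before. Let $\rho(h)\ge0$ be the amount by which this infimum falls short of $W$. By Lemma 1, $D(h)=W(x,s,\mu(h))-\mu(h)\cdot v(h)$ is nonnegative. Substitution in (3) gives
$$D(h)=\rho(h)+\gamma(h)\cdot\big(v(h)-b(h)\big)+\beta\sum_{s'}\pi(s'|s)D(hs').$$
For a true optimum, iteration yields
$$\sum_hw(h)\Big[\rho(h)+\gamma(h)\cdot\big(v(h)-b(h)\big)\Big]\le W^*-V\le W^*(0)-W^*(\eta).$$
The same two runs therefore bound its total discounted departure from the maximization in (3) and from complementary slackness.

### 4.2 Can the ties be broken recursively?

The proof of Proposition 1 treats the whole event tree at once. The proof of Proposition 3(b) does not. There the planner keeps a finite tree of outcomes already drawn for the near future. He extends it by drawing further outcomes, testing finitely many inequalities, and drawing again if a test fails.

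With $K=N\ln3n$, each extension involves $O(K^7)$ histories and takes at most $K^3$ attempts on average. There are $O(\ln K)$ extensions at date zero and a bounded number at each later date. Finitely many tests per period thus control all the constraints. The rule carries promises as well as co-states, and it takes the representations (4) as given. On recovering these from $W$, see Marimon and Werner (2021) and Shen, Kübler and Zhou (2025).

### 4.3 The scope of the results

The lower bounds concern the worst case, and the examples behind them vary with $\beta$. A particular model may do better: in the nonconcave example of MP the error is zero, although there are no shocks.

The upper bounds are informative when $d$ is small relative to $N/\ln N$. This is the case for default with capital accumulation if the product $\kappa I$ of Section 2 stays bounded as $\beta\to1$. They say nothing useful about constraints which involve only the next period, such as the Euler equations of a Ramsey problem, or about incentive constraints under private information. In those settings a tolerance of several periods' payoffs can be as large as the constraint itself.

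## 5 Conclusion

The recursive saddle point method admits wrong solutions in nonconcave problems. We have shown that under participation constraints it also admits nearly correct ones, provided that its multipliers exist, default can be postponed at a bounded cost, the shocks have positive entropy and the agents are patient. For a fixed number of agents, the worst-case error is asymptotically the cost of waiting until the shocks have produced $\ln(1/(1-\beta))$ units of entropy. We do not know whether a comparable result holds under private information, where foreseeing the outcome of a lottery can change incentives in every period.

## 7 Appendix

We complete the proof of Proposition 3, keeping the notation of Section 3.

### 7.1 The upper bound for many agents

We replace Lemma 4 by independent draws. Let $q$ be half the smallest positive transition probability. For $\beta\ge1/2$ we then have $w(hs')\ge q\,w(h)$. Put

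$$K=N\ln3n=e^\Lambda,\qquad L=\lceil6\log_2K\rceil,\qquad\lambda=\ln3n+10\Lambda,\qquad N'=N+d\,\Gamma(1/2).$$

By (12), $N'=N+O(1)$. Since $K\ge N\to\infty$, we may assume that $K$ is large. For an agent $i$ and $g\in T_\ell$, write
$$z_\ell(g)=v_\ell^i(g)-b^i(g),\qquad\delta_\ell(g)=2^{-\ell}/w(g).$$

*Step 1: one constraint at one stage.* Suppose that the outcomes on $T_\ell$ are fixed, and draw the blocks of the histories $f\in\partial T_\ell$ independently. Let
$$X_f=Y_f^i-\underline b^i(f)+d\,\Gamma(1/2).$$
Then $0\le X_f\le N'$. If the block is empty, the lower bound follows from $y^i(f)\ge\underline b^i(f)$. Otherwise it follows from (6), applied to $T_{\ell+1}$, since every history in the block has weight above $w(f)/2$.

For $g\in T_\ell$ let
$$m_\ell(g)=\sum_{f\in\partial T_\ell,\,f\succeq g}\frac{w(f)}{w(g)}\,EX_f.$$
The coefficients add up to at most one. Together with (7), this gives

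$$m_\ell(g)\le N',\qquad m_\ell(g)\le z_\ell(g)+d\,\Gamma(\delta_\ell(g))+d\,\Gamma(1/2).\tag{13}$$

For independent nonnegative random variables $\xi_f$ and $r>0$,
$$\Pr\Big[\sum_f(\xi_f-E\xi_f)\le-r\Big]\le\exp\Big(-\frac{r^2}{2\sum_fE\xi_f^2}\Big).$$
This is Chernoff's argument combined with $e^{-x}\le1-x+x^2/2$ for $x\ge0$; see Maurer (2003). Take $\xi_f=w(f)X_f/w(g)$, for which $\sum_fE\xi_f^2\le N'\delta_\ell(g)m_\ell(g)$. By (8), with probability at least $1-e^{-\lambda}$,

$$z_{\ell+1}(g)\ge z_\ell(g)-\sqrt{2\lambda N'\,\delta_\ell(g)\,m_\ell(g)}.\tag{14}$$

*Step 2: the rule.* Call the members of $\partial T_{\max\{\ell-L,0\}}$ the *anchors* of stage $\ell$. Each $f\in\partial T_\ell$ equals or follows exactly one anchor. For each anchor $c$ separately, draw the blocks of all $f\succeq c$. Accept the draw if (14) holds for all agents and all $g\in T_\ell$ with $g\succeq c$, and if

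$$\sum_{f\in\partial T_\ell,\,f\succeq c}w(f)\big(Y^0_f-y^0(f)\big)\ge-4K^{-3}Nw(c).\tag{15}$$

There are at most $Nw(c)2^\ell\le N2^L\le2K^7$ such histories $g$. So some instance of (14) fails with probability at most $2nK^7e^{-\lambda}\le K^{-3}$.

The left side of (15) has mean zero and is at most $Nw(c)$. By Markov's inequality, (15) fails with probability at most $1/(1+4K^{-3})\le1-2K^{-3}$. A draw is therefore accepted with probability at least $K^{-3}$. Fixing an accepted draw for every stage and anchor defines a selection.

The work for an anchor $c$ concerns only histories from $c$ onwards, and it depends only on earlier stages anchored at $c$ or at its predecessors. It can therefore wait until $c$ occurs. The initial history is an anchor at $L+1$ stages, and any other history at no more than $1+\log_2(1/q)$ stages. This justifies the description in Section 4.2.

*Step 3: the planner.* Summed over all stages, the weights of the anchors are at most $L+1+O(N)=O(K)$. By (8) and (15), $v^0(s_0)\ge W^*-O(1/K)$.

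*Step 4: the agents.* Put $\delta=1/(\lambda N'\Lambda^2)$. Since $\ln3n\le\lambda\le(1+10\Lambda)\ln3n$, we have $\ln(1/\delta)=\Lambda+O(\ln\Lambda)$. Fix $g$ and $i$, and let $\ell_0$ be the integer determined by (10). By (6) and (12),

$$z_{\ell_0}(g)\ge-d\,\Gamma(\delta)\ge-\frac dH\Lambda-O(\ln\Lambda).\tag{16}$$

It remains to show that the stages $\ell=\ell_0+j$, $j\ge0$, add only $O(1)$ to the violation $\max\{0,-z_\ell(g)\}$.

Consider first the stages at which $g$ equals or follows an anchor, so that (14) holds at $g$. We have $\delta2^{-j}\le\delta_\ell(g)<\delta2^{1-j}$. With $\alpha_j=2^{-j/2}/\Lambda\le1$, the square root in (14) is at most $2\alpha_j\sqrt{m_\ell(g)}\le\alpha_j(1+m_\ell(g))$. By (12) and (13),
$$z_{\ell+1}(g)\ge(1-\alpha_j)\,z_\ell(g)-\alpha_j\,O(\Lambda+j).$$
These stages increase the violation by at most $\sum_j\alpha_j\,O(\Lambda+j)=O(1)$.

At every other stage, $\ell>L$ and $g\in T_{\ell-L}$. By (8), the change in $w(g)v^i_\ell(g)$ is the sum of the changes in $w(c)v^i_\ell(c)$ over the anchors $c$ which follow $g$. Each of these has $w(c)>q2^{L-\ell}$, so $c\in T_\ell$ and $\delta_\ell(c)\le2^{-L}/q$. By (13) and (14), the provisional value at $c$ falls by at most
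$$N'\sqrt{2\lambda2^{-L}/q}=O(K^{-3/2}).$$
Summed over all stages, the weights of the anchors following $g$ are $O(N)w(g)$. These stages therefore lower $z_\ell(g)$ by $O(K^{-1/2})$ in total.

Letting $\ell\to\infty$ and using (16) proves Proposition 3(b). $\square$

### 7.2 The lower bound for many agents

Suppose that $\ln n>(\ln N)^2$ and $\Lambda=o(N)$. We adapt the familiar random construction which separates integral from fractional set covers. Fix $\zeta\in(0,1)$ and put
$$k=\lfloor(1-\zeta)\Lambda/H\rfloor,\qquad Q=\lceil N/(dk)\rceil,\qquad M=\tfrac14Q\ln n.$$
Then $\beta^k\to1$, $Q\to\infty$ and $\ln M=(1-o(1))\Lambda$. Let $\Omega$ be the set of histories of date $k$ which have probability at least $1/M$. It has at most $M$ members, and $\Pr(\Omega)\to1$ by the ergodic theorem.

Each agent $i$ has a list $\chi_i:\Omega\to\{1,\dots,Q\}$. At a history $\omega\in\Omega$ the planner announces a number in $\{1,\dots,Q\}$. The agents whose list has this number at $\omega$ receive a payoff of one from date $k$ onwards. All other payoffs, including the planner's, are zero, and there are no other choices.

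For a history $h$ of date $t\le k$, put
$$\bar v(h)=\beta^{k-t}\Pr(\Omega\mid h)\,N/Q,\qquad b^i(h)=(1-t/k)\,\bar v(h).$$
After date $k$ the outside options are zero. The physical state records the history up to date $k$ and the set of winners afterwards, so it takes finitely many values. For $t<k$,
$$b^i(h)-\beta\sum_{s'}\pi(s'|s)b^i(hs')=\bar v(h)/k\le N/(Qk)\le d,$$
and hence (2) holds.

Announcing a uniformly drawn number gives every agent the value $\bar v(h)$ before date $k$. This lottery contract is feasible, so $W^*=0$. The initial outside option is $\beta^k\Pr(\Omega)N/Q=(1-o(1))dk$.

We now choose the lists so that every plan leaves some agent with nothing. Draw all their entries independently and uniformly. A plan is a function from $\Omega$ to $\{1,\dots,Q\}$. A given list differs from a given plan everywhere with probability
$$(1-1/Q)^{|\Omega|}\ge e^{-2M/Q}=n^{-1/2}.$$
The probability that none of the $n$ lists does so is at most $e^{-\sqrt n}$.

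There are at most $e^{M\ln Q}$ plans. For large $N$ we have $Q\le N<e^{\sqrt{\ln n}}$, and therefore $M\ln Q<\sqrt n$. By the union bound, there are lists for which every plan gives some agent a payoff of zero at all histories.

In the resulting problem every plan violates an initial constraint by $(1-o(1))dk$. Since $\zeta$ is arbitrary, $e^*\ge(1-o(1))(d/H)\Lambda$. This completes the proof of Proposition 3(c). $\square$
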